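\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newtheorem{run}{Example}
\renewcommand{\therun}{R\arabic{run}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}

\title{Classifying the Frugal Parameterizations of Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frugal parameterization describes a causal model by the distribution of the past, a marginal causal distribution for the outcome, and a parameter for the association between the outcome and the covariates. In practice this last piece is an odds ratio or a copula. We ask whether anything else could be used.

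We list five properties that the odds ratio and the copula have in common, and prove that for a real-valued outcome no third association parameter has them. For a categorical outcome with at least three levels the odds ratio is the only possibility. For a $d$-dimensional outcome with smooth densities on a cube there are exactly $\lfloor e\cdot d!\rfloor$, each of which uses odds ratios for some components and successive conditional ranks for the others.

It follows that the copula is the only collapsible choice for a real outcome, and that no choice for a multivariate outcome is both collapsible and symmetric in the components. If the parameter may depend on the scale of the outcome then there are further possibilities, and we construct a family that connects the copula to the odds ratio.
\end{abstract}

\section{Introduction}

When we specify a causal effect marginally, we must also say what is to be held fixed as that effect varies. A power calculation, for instance, compares a null with an alternative that is `otherwise the same'. In the frugal parameterization of \citet{evans24}, with covariates $Z$, treatment $X$ and outcome $Y$, the quantity that varies is a \emph{cognate} distribution
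\begin{equation}
p^*_{Y|X}(y\mid x)=\int p_{Y|ZX}(y\mid z,x)\,w(z\mid x)\,dz, \label{eqn:cognate}
\end{equation}
where the weight $w$ determines the causal question. The quantities held fixed are the past $p_{ZX}$ and a measure $\phi$ of the association between $Y$ and $Z$ given $X$. Evans and Didelez propose two general choices for $\phi$, the odds ratio and the copula, and these give different meanings to `otherwise the same'.

\begin{exm}\label{exm:gauss}
Let $w$ be the standard normal density, and suppose that without treatment $Y\mid Z=z\sim N(z,1)$, so the causal margin is $N(0,2)$. We want treatment to change this margin to $N(0,6)$ and leave the association alone. Keeping the odds ratio $e^{zy}$ or keeping the copula gives, respectively,
\[
Y\mid Z=z\sim N(2z,\,2)\qquad\text{or}\qquad Y\mid Z=z\sim N(\sqrt3\,z,\,3).
\]
The first answer comes from \emph{reweighting} the outcomes in every stratum by $e^{y^2/4}$. The second comes from \emph{moving} them by $y\mapsto\sqrt3\,y$.
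\end{exm}

It looks as though there should be many other answers, since we could reweight a little and move a little, or do something else entirely. This paper asks what the other possibilities are.

\subsection{Contribution of this Paper}

We consider association parameters that share five properties with the odds ratio and the copula. Informally:
\begin{itemize}
\item equality of association is preserved by selection on $Z$;
\item the association can be combined with any causal margin, in exactly one way;
\item whether the dependence can be explained by a binary hidden variable, whose prevalence increases across the strata, is determined by the association;
\item equality of association does not depend on the scale on which $Y$ is recorded; and
\item equality of association is preserved in limits.
\end{itemize}
Our main result, Theorem \ref{thm:main}, lists all such parameters. For a real outcome, the two answers in Example \ref{exm:gauss} are the only ones. For categorical outcomes with three or more levels there is one answer, and for continuous outcomes of dimension $d=1,2,3,4,\ldots$ there are $2,5,16,65,\ldots$.

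We make no assumption about the functional form of $\phi$, or about its differentiability. The first three properties force every change of margin to be a combination of reweighting and moving. The last two then prevent these operations from being mixed within a coordinate.

\subsection{Existing Work}

The odds ratio and the copula each have a classical characterization. \citet{edwards63} and \citet{altham70} show that a measure of association in a table that is unchanged by reweighting rows and columns is a function of the odds ratios; \citet{geenens23} develops this principle for general variables. The copula of \citet{sklar59} captures exactly those features of a continuous distribution that are unchanged by increasing transformations \citep{schweizer81}. Each of these results starts from a group of operations and finds its invariants, so each excludes the other parameter by hypothesis. Our assumptions are satisfied by both, and the group is part of the conclusion. Variation independence alone cannot give such a result, as \citet{nasri23} point out for $2\times2$ tables.

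For vectors, \citet{genest95} show that copulas cannot be applied directly to multivariate margins, and \citet{li96} instead define \emph{linkages} using the transformation of \citet{rosenblatt52}. These appear in our list as the members that use no odds ratios.

Later work on frugal models has used copulas of risk scores \citep{seaman24}, pair-copula constructions \citep{lin25} and normalizing flows \citep{manela24}. These papers give ways to model the association and to simulate from the result. We are not aware of an earlier classification of the association parameters themselves.

Section \ref{sec:assoc} states our assumptions, and Section \ref{sec:main} gives the classification. We draw consequences for causal modelling in Section \ref{sec:cons}, and show in Section \ref{sec:relax} that neither the hidden variable assumption nor the scale assumption can be dropped. The multivariate case is more technical, and its proof is in Appendix \ref{sec:multi}.

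\section{Association Parameters}\label{sec:assoc}

All of our statements are conditional on $X=x$, so we suppress the treatment. We take $Z$ to have an arbitrary finite number $n$ of levels, or \emph{strata}; see Remark \ref{rmk:genZ} for general covariates. The outcome space $\Y$, its set of densities $\PP$, and its \emph{rescalings} are of one of three kinds.
\begin{description}
\item[Categorical.] $\Y$ is finite with at least two points, $\PP$ consists of the positive mass functions, and the only rescaling is the identity.
\item[Real.] $\Y=\R$, $\PP$ consists of the positive continuous densities, and the rescalings are the increasing $C^1$ diffeomorphisms.
\item[Multivariate.] $\Y=[0,1]^d$ with $d\geq1$, and $\PP$ consists of the positive smooth densities. A rescaling applies an increasing smooth diffeomorphism to each coordinate. Here `smooth' means $C^\infty$ up to the boundary.
\end{description}
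A \emph{kernel} is a list $K=(k_1,\ldots,k_n)\in\PP^n$, where $k_z$ is the density of $Y$ given $Z=z$. For a probability vector $w$, the cognate distribution (\ref{eqn:cognate}) is $wK=\sum_zw_zk_z$.

We write $[u]=u/\int u$, and for an operator $L$ we put $[LK]=([Lk_1],\ldots,[Lk_n])$. If $T$ is a diffeomorphism then $P_Tk=|\det DT|\cdot k\circ T$ is the density of $T^{-1}(Y)$ when $Y$ has density $k$.

\subsection{Assumptions}

An \emph{association parameter} is any function $\phi(w,K)$ of the joint distribution $w_zk_z(y)$, defined for all $n$, all kernels and all strictly positive $w$.

\begin{enumerate}
\item[B1.] (Selection.) If $\phi(w,K)=\phi(w,K')$, then equality still holds after both joint distributions are reweighted by the same non-negative function of $Z$, strata of weight zero being dropped. It also still holds after the strata are relabelled.
\end{enumerate}

Under B1 the condition $\phi(w,K)=\phi(w,K')$ does not involve $w$, and we write it as $K\sim K'$. This is an equivalence relation, and it passes to any subset of the strata.

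\begin{dfn}
Two association parameters are \emph{equivalent} if they define the same relation $\sim$. That is, for each fixed $w$, either one is a one-to-one function of the other.
\end{dfn}

\begin{enumerate}
\item[B2.] (Frugality.) Let $K$ be a kernel and $w$ a probability vector such that every $k_z/wK$ is bounded. Then for each $q\in\PP$ there is exactly one $K'\sim K$ with $wK'=q$.
\item[B3.] (Hidden variables.) If $(k_1,k_2,k_3)\sim(k_1',k_2',k_3')$ and $k_2=tk_1+(1-t)k_3$ for some $t\in(0,1)$, then $k_2'=t'k_1'+(1-t')k_3'$ for some $t'\in(0,1)$.
\item[B4.] (Scale.) If $K\sim K'$, then $P_\gamma K\sim P_\gamma K'$ for every rescaling $\gamma$.
\item[B5.] (Continuity.) For each $n$, the set of pairs with $K\sim K'$ is closed in $\PP^n\times\PP^n$ under total variation.
\end{enumerate}

Assumption B2 says that the causal margin and $\phi$ form a variation independent parameterization of the kernel. The boundedness is automatic if $w>0$. We also allow $w$ to have zeros, so that the target of inference may be a subpopulation, or a single reference stratum. Note that B4 does not say that $\phi$ is unchanged by rescaling, which would be false for the odds ratio. It says only that analysts who record $Y$ on different scales agree about whether two populations have the same association.

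\begin{run}\label{exm:run}
To interpret B3, consider the model of \citet{havercroft12}, in which treatments $A$ and $B$ are separated by a covariate $Z$, and a hidden variable $U$ affects both $Z$ and $Y$. Suppose that $U$ is binary and $Z$ has no direct effect on $Y$. For fixed treatments we then have
\[
k_z=(1-t_z)f_0+t_zf_1,
\]
where $f_u$ is the outcome density given $U=u$, and $t_z$ is the prevalence of $U$ in stratum $z$. A kernel with three strata has this form with $t_1<t_2<t_3$ if and only if it satisfies the mixture condition in B3.

So B3 says that this causal hypothesis is a restriction on $\phi$ alone. If B3 fails, a simulation can have this structure under the null and lose it under the alternative, although only the causal margin was altered.
\end{run}

We will use the following observation several times.

\begin{lem}\label{lem:nest}
If $\sim_1$ and $\sim_2$ satisfy B2, and $K\sim_1K'$ implies $K\sim_2K'$, then the two relations are equal.
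\end{lem}

\begin{proof}
Let $K\sim_2K'$ and $w>0$. Choose $K''\sim_1K$ with $wK''=wK'$. Then $K''\sim_2K$, so $K''=K'$ by uniqueness.
\end{proof}

\subsection{Choices that Satisfy the Assumptions}

Two kernels have the same \emph{odds ratio} if $K'=[sK]$ for a positive function $s(y)$. For a real outcome, we take the \emph{copula} to be the distribution of $(Z,F(Y))$, where $F$ is the distribution function of $wK$; when $Z$ is continuous with a known margin, this carries the same information as the usual copula. Two kernels have the same copula if and only if $K'=P_\gamma K$ for a rescaling $\gamma$. For a multivariate outcome the two ideas can be combined.

\begin{dfn}\label{dfn:pi}
Let $\pi=(i_1,\ldots,i_m)$ be an ordered list of $m$ distinct coordinates, $0\leq m\leq d$, and let $V$ be the vector of the remaining components of $Y$. For $k\in\PP$, let $R_k$ be the map of the cube that fixes $v$, and replaces each $y_{i_l}$ by its conditional distribution function under $k$ given $v,y_{i_1},\ldots,y_{i_{l-1}}$. The parameter $\phi_\pi$ consists of
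\begin{enumerate}
\item[(i)] the odds ratio between $Z$ and $V$; and
\item[(ii)] the conditional distribution of $R_{k_1}(Y)$ given $Z$ and $V$.
\end{enumerate}
\end{dfn}

The ranks in (ii) are computed in the first stratum, but any other stratum gives an equivalent parameter. If $m=0$ we obtain the odds ratio. If $m=d$ we obtain a parameter equivalent to a linkage, which for $d=1$ is the copula.

\begin{prop}\label{prop:verify}
The odds ratio, the copula and every $\phi_\pi$ satisfy B1--B5. Different lists $\pi$ give inequivalent parameters.
\end{prop}

This is proved in Appendix \ref{sec:verify}.

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\phi$ be an association parameter satisfying B1--B5.
\begin{enumerate}
\item[(a)] If $Y$ is categorical with at least three levels, then $\phi$ is equivalent to the odds ratio. If $Y$ is binary, and we identify $k_z$ with $P(Y=1\mid Z=z)$, then $\phi$ is equivalent to the contrasts $g(k_z)-g(k_1)$ for some increasing bijection $g:(0,1)\to\R$.
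\item[(b)] If $Y$ is real, then $\phi$ is equivalent either to the odds ratio or to the copula.
\item[(c)] If $Y$ is multivariate, then $\phi$ is equivalent to $\phi_\pi$ for exactly one list $\pi$. The number of possibilities is therefore
\[
\sum_{m=0}^d\frac{d!}{(d-m)!}=\lfloor e\cdot d!\rfloor .
\]
\end{enumerate}
\end{thm}

Part (a) uses only B1--B3. Every link $g$ clearly satisfies the assumptions, so by Proposition \ref{prop:verify} all of the possibilities occur.

\subsection{Reweighting and Moving}

We first show that a change of margin must be a combination of the two operations in Example \ref{exm:gauss}. This uses two known results.
\begin{itemize}
\item Let $C\subseteq\R^m$, $m\geq2$, be convex with non-empty interior. An injection $C\to\R^m$ that maps segments onto segments is an affine map divided by a scalar affine function with no zero on $C$ \citep[Theorem 2.17]{afm12}.
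\item Let $\Omega$ be a compact Hausdorff space. A linear isometry of $C(\Omega)$ onto itself that fixes the constant $1$ is composition with a homeomorphism of $\Omega$. This is the Banach--Stone theorem \citep[Chapter VI]{conway90}.
\end{itemize}
For $p\in\PP$, let $\CC_p$ be the set of $k\in\PP$ such that $k/p$ and $p/k$ are bounded. This is all of $\PP$ except in the real case.

\begin{lem}\label{lem:proj}
Assume B1--B3, and that $Y$ is not binary. For any $p,q\in\PP$ there is a homeomorphism $T$ of $\Y$ such that the operator
\begin{equation}
Lk=q\cdot(k/p)\circ T \label{eqn:L}
\end{equation}
satisfies $K\sim[LK]$ for every kernel with entries in $\CC_p$. In the multivariate case $T$ is a smooth diffeomorphism.
\end{lem}

\begin{proof}
For $k\in\CC_p$, assumption B2 with $w=(1,0)$ gives a unique $h(k)$ such that $(p,k)\sim(q,h(k))$. If $K$ has entries in $\CC_p$, we apply B2 to $(p,K)$ with $w=(1,0,\ldots,0)$ and then restrict to pairs of strata. This shows that $(p,K)\sim(q,h(K))$, where $h$ acts on each entry, and so $K\sim h(K)$. Taking $K=(p,p)$, B3 gives $h(p)=q$.

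By B3, $h$ maps each proper mixture of two densities to a proper mixture of their images. The segment from $p$ to $k$ can be extended at both ends within $\CC_p$, so each of $q$ and $h(k)$ dominates a positive multiple of the other. Thus $h(k)\in\CC_q$. Exchanging $p$ and $q$, we see that $h:\CC_p\to\CC_q$ is a bijection that maps segments onto segments.

Let $\Alg$ be the space of bounded continuous functions on $\Y$, or of smooth functions in the multivariate case. Take a subspace $E\subseteq p\Alg$ that contains $p$ and has finite dimension $m+1\geq3$. The set $C=E\cap\CC_p$ is convex and open in an affine space of dimension $m$. Choose an $m$-simplex in $C$. Its image lies in the convex hull of the images of its vertices, and each point of $C$ is collinear with two distinct points of the simplex. Hence $h(C)$ also lies in an affine space of dimension $m$.

The first result quoted above now shows that $h(k)=[L_Ek]$ on $C$, for a linear map $L_E$ on $E$ with $L_Ep=q$ and $\int L_Ek>0$ on $C$. This map is unique. Indeed, a second such map would send $k\in C$ to $c(k)L_Ek$, with $c(p)=1$. For $k\neq p$ the functions $L_Ek$ and $q$ are linearly independent, and evaluating at $(k+p)/2$ gives $c(k)=1$.

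The maps $L_E$ therefore combine into one linear map $L:p\Alg\to q\Alg$. The same construction for $h^{-1}$ gives its inverse, again by uniqueness. So $f\mapsto L(pf)/q$ is a linear bijection of $\Alg$ that fixes $1$, and both it and its inverse preserve the set $\{f:\inf f>0\}$. It is thus an isometry for the supremum norm. It extends to $C(\Omega)$, where $\Omega=\Y$ or, in the real case, $\Omega$ is the Stone--\v{C}ech compactification of $\R$. By the Banach--Stone theorem it has the form $f\mapsto f\circ T$.

In the real case $T$ preserves $\R$, because its points are the only ones in $\Omega$ with a countable neighbourhood base \citep[Chapter 9]{gillman60}. In the multivariate case, taking $f$ to be a coordinate shows that $T$ and $T^{-1}$ are smooth.
\end{proof}

In the non-binary categorical case and the multivariate case, let $H$ be the set of all operators $Lk=s\cdot k\circ T$ such that $K\sim[LK]$ for every $K$. Here $s\in\Alg$ is positive, and $T$ is a permutation or a smooth diffeomorphism. Then $H$ is a group containing the positive scalars, and by Lemma \ref{lem:proj} it acts transitively on $\PP$. In addition,
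\begin{equation}
\text{if $L\in H$ and $[Lp]=p$ for some $p\in\PP$, then $L$ is a scalar.}\label{eqn:free}
\end{equation}
This is because $(p,k)\sim(p,[Lk])$, so that $[Lk]=k$ for all $k$ by B2.

\subsection{Categorical and Real Outcomes}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Suppose there are at least three levels. The elements of $H$ with $T=\id$ form a subgroup $H^0$ of finite index, which therefore has finitely many orbits on $\PP$. These orbits correspond to the cosets of $H^0$ in the multiplicative group of all positive functions $s$. That group is divisible, so it has no proper subgroup of finite index. Hence $K\sim[sK]$ for all $s$ and $K$, and Lemma \ref{lem:nest} applies.

If $Y$ is binary, the first two paragraphs of the proof of Lemma \ref{lem:proj} still hold. The bijections $h$ of $(0,1)$ such that $K\sim h(K)$ for all $K$ are thus monotone, and form a transitive group. By B2 only the identity has a fixed point, so they are all increasing. H\"older's theorem \citep[Chapter 2]{navas11} says that a group of increasing homeomorphisms acting freely on an open interval, ordered by its values at one point $p$, has an order-preserving isomorphism $\iota$ onto a subgroup of $(\R,+)$. Our group is order-isomorphic to an interval, so this subgroup is $\R$. Define $g$ by $g(h(p))=\iota(h)$. Then each $h$ is a translation on the scale of $g$, all translations occur, and Lemma \ref{lem:nest} applies.
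\end{proof}

For a real outcome, the point is that if we ever need to move the outcome, then we may move it in any way we like. We show this with the double commutator argument used to prove that groups of homeomorphisms are simple \citep{epstein70}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose first that $T=\id$ in Lemma \ref{lem:proj} for every $p$ and $q$. Let $K$ and $K'=[sK]$ be kernels with the same odds ratio, and put $p=n^{-1}\sum_zk_z$ and $q=[sp]$. The kernel $K^\varepsilon$ with entries $(1-\varepsilon)k_z+\varepsilon p$ lies in $\CC_p^n$, so $K^\varepsilon\sim[sK^\varepsilon]$. Letting $\varepsilon\to0$, B5 gives $K\sim K'$. By Lemma \ref{lem:nest}, $\phi$ is equivalent to the odds ratio.

Otherwise, fix $p,q$ for which the operator $L$ in (\ref{eqn:L}) has $T\neq\id$. Choose a bounded open interval $I$ that is disjoint from $T(I)$. Call an operator $A$ \emph{valid} if $k\mapsto[Ak]$ is a bijection of $\CC_p$, and $K\sim[AK]$ for all kernels with entries in $\CC_p$. Valid operators are closed under products and inverses. A rescaling $\gamma$ with bounded support preserves $\CC_p$ and $\CC_q$. So, by B4, conjugation by $P_\gamma$ preserves validity, and $L^{-1}(P_\gamma LP_\gamma^{-1})$ is valid.

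Let $P_1,P_2$ be the operators of two rescalings supported in $I$, and put $Q=L^{-1}P_1L$. Then $A=QP_1^{-1}$ is valid. The operator $Q$ changes a function only on $T(I)$, using only its values there, so it commutes with $P_2$. It follows that
\[
A^{-1}(P_2AP_2^{-1})=P_1P_2P_1^{-1}P_2^{-1}
\]
is valid. By conjugating with a rescaling that stretches $I$, we find that $P_\delta$ is valid whenever $\delta$ is a commutator of two rescalings with bounded support.

Now let $\gamma$ be any rescaling. Choose $\gamma_1$ that agrees with $\gamma$ on $[-j,j]$ and is supported in a bounded interval $J\supseteq[-j,j]$. Choose $\gamma_2$ with bounded support that moves $J$ off itself. Then $\delta_j=\gamma_1\circ\gamma_2\circ\gamma_1^{-1}\circ\gamma_2^{-1}$ agrees with $\gamma$ on $[-j,j]$, so $P_{\delta_j}k\to P_\gamma k$ in total variation by Scheff\'e's lemma. By B5, $K\sim P_\gamma K$ for kernels with entries in $\CC_p$. Truncating $k/p$ shows that $\CC_p$ is dense in $\PP$, so by B5 again this holds for every kernel. By Lemma \ref{lem:nest}, $\phi$ is equivalent to the copula.
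\end{proof}

\begin{rmk}\label{rmk:genZ}
Finite covariates serve only as a test case. Suppose that $\phi$ is also defined for a general $Z$, and that $K\sim K'$ passes to finite sets of strata. In each case of the theorem, the operation relating two equivalent kernels is determined by a single stratum, so one operation works for all $z$. Hence $K$ and $K'$ have the same odds ratio, copula, link contrasts or $\phi_\pi$. The converse follows as in Lemma \ref{lem:nest}, given any one weight for which both parameters are frugal.
\end{rmk}

\section{Consequences for Causal Models}\label{sec:cons}

\subsection{Collapsibility}

\begin{run}
In Example \ref{exm:run} we might simulate using the pair $(U,Z)$, and then analyse the data using $Z$ alone. If we fix the past and the association of $Y$ with $(U,Z)$, we would like its association with $Z$ to be the same for every value of the causal effect.
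\end{run}

Marginalizing over a covariate replaces $K$ by a kernel $WK$ of mixtures, where $W$ is a stochastic matrix determined by the past. We call $\phi$ \emph{collapsible} if $K\sim K'$ implies $WK\sim WK'$ for every stochastic matrix $W$. The next result does not need B3 as an assumption.

\begin{cor}\label{cor:coll}
Let $\phi$ satisfy B1, B2, B4 and B5. For a categorical outcome, $\phi$ is not collapsible. For a real outcome, it is collapsible if and only if it is equivalent to the copula. For a multivariate outcome, it is collapsible if and only if it is equivalent to one of the $d!$ parameters $\phi_\pi$ with $m=d$.
\end{cor}

\begin{proof}
Let $\phi$ be collapsible, with $K\sim K'$ and $k_2=tk_1+(1-t)k_3$. Then $(k_2,k_2)$ is equivalent both to $(k_2',k_2')$ and to $(k_2',tk_1'+(1-t)k_3')$. By B2 these are equal, so B3 holds with $t'=t$. The maps $h$ in the proof of Lemma \ref{lem:proj} are therefore affine.

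A simplex has only finitely many affine bijections, so this is impossible in the categorical case. In the other cases Theorem \ref{thm:main} applies. Reweighting by a non-constant function and normalizing is not affine, which leaves only the stated parameters. These are collapsible because $P_T$ is linear and preserves integrals.
\end{proof}

The only list $\pi$ that is unchanged by all permutations of $d\geq2$ coordinates is the empty one, so Theorem \ref{thm:main}(c) also gives the following.

\begin{cor}
Let $d\geq2$, and let $\phi$ satisfy B1--B5. If $K\sim K'$ is preserved by permuting the components of $Y$, then $\phi$ is equivalent to the odds ratio. In particular, it is not collapsible.
\end{cor}

\subsection{Observational and Causal Association}

The odds ratio has the same value in the observational and causal distributions, and \citet{evans24} regard this as a property that sets it apart from other association parameters. However, these two distributions differ only in the weights given to the strata, whereas the theorem of \citet{edwards63} requires invariance to reweighting the outcome as well. Any parameter that satisfies B1 is equivalent to a function of $K$ alone, and this version has the same value in both distributions.

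For the copula, let $F_z$ be the distribution function of $k_z$. The invariant version is the collection of \emph{relative distributions} $\psi_z=F_z\circ F_1^{-1}$ \citep{handcock99}. If the causal margin has distribution function $F^*$, then
\[
F_z=\psi_z\circ\Big(\sum_jw_j\psi_j\Big)^{-1}\circ F^*.
\]
So a single specification of the $\psi_z$ serves for the average causal effect, the effect of treatment on the treated, and any other cognate distribution. It also lets us draw $Y$ given the observed past by inversion. Invariance is therefore not a reason to prefer the odds ratio for a real outcome.

\section{Relaxing the Assumptions}\label{sec:relax}

In this section $\Y=[0,1]$, with smooth densities. We first give a parameter that satisfies every assumption except B3.

\begin{exm}\label{exm:haz}
Let $\lambda_z$ and $S_z$ be the hazard and survival functions of $k_z$, and let $\phi$ be the hazard ratios $\lambda_z/\lambda_1$. Assumptions B1 and B4 are immediate, and B5 follows by taking almost everywhere convergent subsequences.

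The members of $\PP$ correspond to the hazards $\ell(y)/(1-y)$ with $\ell$ smooth and positive and $\ell(1)=1$. Equivalent kernels have $\lambda_z'=s\lambda_z$ for a common function $s$. With $\delta_z=\log(S_z'/S_1')$, the condition $wK'=q$ becomes
\[
\frac{d\delta_z}{dy}=s\,(\lambda_1-\lambda_z),\qquad \delta_z(0)=0,\qquad s=\ell_q\,\frac{\sum_zw_ze^{\delta_z}}{\sum_zw_z\ell_ze^{\delta_z}}.
\]
Since $\lambda_1-\lambda_z$ is smooth on $[0,1]$, this differential equation has a smooth and bounded right-hand side. It has a unique solution, for which $s(1)=1$, so B2 holds.

If $k_2$ is a proper mixture of $k_1$ and $k_3$, then $(\lambda_2-\lambda_3)/(\lambda_1-\lambda_2)$ is proportional to $S_1/S_3$ wherever $\lambda_1\neq\lambda_3$. Multiplying the hazards by $s$ leaves the first ratio alone, but multiplies the logarithmic derivative of the second by $s$. So B3 fails.
\end{exm}

If we drop B4 instead, then reweighting and moving can be mixed. Fix a smooth, positive and strictly increasing function $b$. We say that $K$ and $K'$ have the same \emph{$b$-tilted copula} if $[K/b]$ and $[K'/b]$ have the same copula. Frugality is not obvious here, because the tilt changes the weights of the strata by amounts that depend on the unknown kernel.

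\begin{prop}\label{prop:tilt}
The $b$-tilted copula satisfies B1, B2, B3 and B5. It is equivalent to neither the odds ratio nor the copula.
\end{prop}

\begin{proof}
The relation is $K'=[bP_\gamma(K/b)]$ for a rescaling $\gamma$. This gives B1 and B3, and B5 is inherited from the copula. Once B2 is known, (\ref{eqn:free}) shows that these operators and their multiples are the whole group $H$, which differs from the groups of the odds ratio and the copula.

To prove B2, put $u_z=k_z/b$, and write $\gamma_\#=P_\gamma^{-1}$ for the push-forward. The kernels equivalent to $K$ are
\[
k_z'=b\cdot\gamma_\#u_z/c_z,\qquad c_z=\int(b\circ\gamma)\,u_z .
\]
For a probability vector $a$, let $\gamma_a$ be the rescaling that pushes $[\sum_za_zu_z]$ forward to $[q/b]$. The map that sends $a$ to the normalization of $(w_z/c_z(\gamma_a))_z$ is continuous on the simplex. By Brouwer's theorem it has a fixed point, and at this point $wK'=q$.

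For uniqueness it is enough, by transitivity of the relation, to show that $wK'=wK$ implies $\gamma=\id$. Put $a_z=w_z/c_z$ and $u=\sum_za_zu_z$. The equation $wK'=wK$ says that
\begin{equation}
\gamma_\#u-u=\sum_za_z(c_z-1)u_z. \label{eqn:tilt}
\end{equation}
Let $\Delta(t)$ be the integral of the left-hand side over $(t,1]$, and let $J=\int_0^1|\Delta(t)|\,db(t)$. Since $\gamma$ is increasing, the sets $\{y:\gamma(y)>t\}$ and $\{y:y>t\}$ are nested. Fubini's theorem therefore gives
\[
J=\int|b\circ\gamma-b|\,u\;\geq\;\sum_za_z|c_z-1|.
\]
On the other hand, (\ref{eqn:tilt}) gives
\[
J\leq\sum_za_z|c_z-1|\int\{b-b(0)\}\,u_z ,
\]
and each of these last integrals is less than $\int bu_z=1$. Hence every $a_z|c_z-1|$ is zero, so $J=0$ and $\gamma=\id$.
\end{proof}

\begin{rmk}
Take $b(y)=e^{\theta y}$, so that $\theta=0$ corresponds to the copula, and fix $K$, $w$ and $q$. The map $\gamma$ matches the upper tails of two densities, each within a constant factor of $[e^{-\theta y}]$. Such a tail shrinks by a factor of order $e^{-\theta\varepsilon}$ or less over a distance $\varepsilon$, so $\sup|\gamma-\id|=O(1/\theta)$. Since $k_z'/k_1'$ is proportional to $(k_z/k_1)\circ\gamma^{-1}$, the odds ratio of $K'$ converges to that of $K$ as $\theta\to\infty$. We thus have a path of frugal parameterizations from the copula to the odds ratio, on which only the two ends satisfy B4.
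\end{rmk}

\section{Discussion and Conclusion}

The odds ratio and the copula were proposed as convenient ways to complete a marginal causal model. We have shown that, under assumptions they both satisfy, they are the only ways for a real outcome, and that every multivariate choice is assembled from them. The classification also shows which desirable properties are in conflict. With several outcomes, collapsibility requires us to put them in an order; with a categorical outcome it cannot be had at all.

Our results concern the meaning of `the same association', and do not restrict the parametric family that is then chosen for it. Gaussian and Student copulas, for instance, are submodels of one association parameter.

Several questions remain. We have proved the multivariate result only for smooth densities on a cube, and have not treated outcomes with both discrete and continuous components. We also do not know whether B5 can be removed from parts (b) and (c). Finally, Example \ref{exm:haz} and Proposition \ref{prop:tilt} show that the list grows without B3 or B4, and it would be interesting to have the complete list in either case.

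\appendix

\section{Proof of Proposition \ref{prop:verify}}\label{sec:verify}

Call a smooth diffeomorphism $T$ of the cube \emph{$\pi$-triangular} if it fixes $v$, and each $T_{i_l}$ depends only on $v,y_{i_1},\ldots,y_{i_l}$ and is increasing in $y_{i_l}$. The maps $R_k$ are of this kind. Let $H_\pi$ be the group of operators $rP_T$, where $T$ is $\pi$-triangular and $r$ is a smooth positive function of $v$.

Such an operator reweights the margin of $V$ by $r$, and pulls back the conditional distributions given $V$ by $T$; in particular it replaces $R_k$ by $R_k\circ T$. It therefore preserves $\phi_\pi$. Conversely, if $\phi_\pi(K)=\phi_\pi(K')$ then we can take $T=R_{k_1}^{-1}\circ R_{k_1'}$, and obtain $r$ from the margins of $V$. Hence
\[
\phi_\pi(K)=\phi_\pi(K')\quad\text{if and only if}\quad K'=[LK]\text{ for some }L\in H_\pi .
\]
So, for each parameter in the proposition, equivalent kernels are related by one positive linear operator followed by normalization. This gives B1 and B3. Each class of operators is preserved under conjugation by a rescaling, which gives B4.

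\paragraph{Assumption B2.} For the copula, $\gamma$ must be the increasing map that matches the quantiles of $q$ and $wK$.

For the odds ratio we use the standard convexity argument. We have $w[sK]=q$ exactly when $s=q/\sum_ze^{\alpha_z}w_zk_z$, where $\alpha$ is indexed by the support of $w$ and is a stationary point of
\[
\Psi(\alpha)=\int q\log\frac{\sum_ze^{\alpha_z}w_zk_z}{wK}-\sum_zw_z\alpha_z .
\]
This function is unchanged by adding a constant to $\alpha$, and is strictly convex in all other directions. For non-constant $\alpha$ we have $\Psi(t\alpha)/t\to\max_z\alpha_z-\sum_zw_z\alpha_z>0$ as $t\to\infty$. So $\Psi$ has one stationary point, up to an additive constant. The boundedness in B2 ensures that $sk_z$ is also integrable when $w_z=0$.

For $\phi_\pi$, the equation $w[rP_TK]=q$ restricted to $V$ is the odds ratio problem just solved. It determines a smooth $r$ up to a constant, and hence the normalizing constants $c_z$ of the strata. With $u=[\sum_zw_zk_z/c_z]$, the rest of the equation holds if and only if $T=R_u^{-1}\circ R_q$.

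\paragraph{Assumption B5.} Suppose a sequence of kernels converges in total variation. By Fubini's theorem there is a subsequence along which the densities, their margins and their conditional distribution functions converge almost everywhere. Equality of odds ratios therefore passes to the limit. The maps $R_{k_1}$ converge almost everywhere, so for each bounded continuous $f$ the function $v\mapsto E\{f(R_{k_1}(Y))\mid Z=z,V=v\}$ converges in measure. Equality of part (ii) of Definition \ref{dfn:pi} also passes to the limit. The limiting functions are continuous, so these equalities hold everywhere. The same argument with $R_{k_1}=F_1$ and no $V$ covers the copula on $\R$.

Finally, the group $H$ belonging to $\phi_\pi$ contains the transitive group $H_\pi$, so equals it by (\ref{eqn:free}). Different lists give different groups, and hence inequivalent parameters. \qed

\section{Proof of Theorem \ref{thm:main}(c)}\label{sec:multi}

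We first restrict the infinitesimal generators of the group $H$, and then the group itself. Write $\mathcal D$ for the smooth functions with compact support in $(0,1)$. By B4, $H$ is invariant under conjugation by rescalings.

\subsection{Generators}

A \emph{generator} $G=(\xi,\rho)$ consists of a smooth vector field $\xi$ that is tangent to the faces of the cube, and a smooth function $\rho$. It acts by $Gk=\dv(\xi k)+\rho k$, and we abbreviate $(\xi,0)$ to $\xi$. If $\Phi_t$ is the flow of $\xi$ and $\sigma=\dv\xi+\rho$, then
\[
e^{tG}k=(k\circ\Phi_t)\exp\int_0^t\sigma\circ\Phi_u\,du .
\]
The commutator of $(\xi,\rho)$ and $(\tilde\xi,\tilde\rho)$ is $(\xi\cdot\nabla\tilde\xi-\tilde\xi\cdot\nabla\xi,\ \xi\cdot\nabla\tilde\rho-\tilde\xi\cdot\nabla\rho)$. Let $\hh$ be the set of generators such that $e^{tG}\in H$ for all $t$.

\begin{lem}\label{lem:gen}
\begin{enumerate}
\item[(i)] Let $L_t\in H$ have coefficients that are smooth in $(t,y)$ for $t$ near zero, with $L_0$ the identity. Then its derivative at zero is in $\hh$.
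\item[(ii)] Let $G^j\in\hh$, and let $G$ be a generator. If $\xi^j\to\xi$ and $\sigma^j\to\sigma$ locally uniformly on the open cube, with the $\sigma^j$ uniformly bounded, then $G\in\hh$.
\item[(iii)] $\hh$ is a vector space, and is invariant under conjugation by rescalings. It is closed under commutators with its own elements, and with the fields $a(y_i)\partial_i$ for $a\in\mathcal D$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), write $L_tk=s_t\cdot k\circ T_t$. Uniformly in $y$ we have $T_t=\id+t\xi+O(t^2)$ and $\log s_t=t\sigma+O(t^2)$. The field $\xi$ is tangent to the faces, since $T_t$ preserves the cube for both signs of $t$. Convergence of Euler's method gives $(L_{t/j})^jk\to e^{tG}k$ uniformly, and B5 applies.

For (ii), a trajectory of $\xi$ from an interior point stays in a compact subset of the open cube for bounded times. By Gr\"onwall's inequality the trajectories of $\xi^j$ converge to it. Hence $e^{tG^j}k\to e^{tG}k$ boundedly at interior points, and B5 applies again.

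For (iii), apply (i) to $e^{tG}e^{t\tilde G}$, and to conjugates of $e^{tG}$ by rescalings and by elements of $H$. Each commutator is a limit, with all derivatives, of $(e^{t\tilde G}Ge^{-t\tilde G}-G)/t$, so (ii) applies.
\end{proof}

The next lemma separates the components of a generator. Quadratic identities of the kind used here are familiar from the study of ideals of vector fields \citep[e.g.][]{grabowski78}.

\begin{lem}\label{lem:split}
If $(\xi,\rho)\in\hh$, then $\hh$ contains $(0,\rho)$, each $\xi_i\partial_i$, and each $c(y_i)\xi_i\partial_i$ with $c\in\mathcal D$.
\end{lem}

\begin{proof}
Let $D_a$ denote the commutator with $a(y_i)\partial_i$. It acts as $a\partial_i$ on $\rho$ and on $\xi_l$ for $l\neq i$, and as $a\partial_i-a'$ on $\xi_i$. On a component $f$ of these two kinds, $D_aD_b$ gives respectively
\[
ab\,\partial_i^2f+ab'\,\partial_if\qquad\text{and}\qquad ab\,\partial_i^2f-a'b\,\partial_if+(a'b'-ab'')f .
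\]
Substituting $a_j(y_i)=y_i^ja(y_i)$, we find
\[
(D_{a_0}D_{a_2}-2D_{a_1}D_{a_1}+D_{a_2}D_{a_0})(\xi,\rho)=-4a^2\xi_i\partial_i .
\]
Every $c\in\mathcal D$ is a difference of two squares from $\mathcal D$, so $c\,\xi_i\partial_i\in\hh$.

Now take cut-offs $0\leq c_j\leq1$ that equal one on $[1/j,1-1/j]$, with $c_j'=O(j)$. Since $\xi_i$ vanishes when $y_i\in\{0,1\}$, the divergences $\partial_i(c_j\xi_i)$ are uniformly bounded. Lemma \ref{lem:gen}(ii) gives $\xi_i\partial_i\in\hh$, and subtracting these leaves $(0,\rho)$.
\end{proof}

Put $W_i=\{f:f\partial_i\in\hh\}$ and $N=\{\rho:(0,\rho)\in\hh\}$. Let $M=\{i:W_i\neq\{0\}\}$ be the set of coordinates that can be moved. For $l\neq i$, write $l\to i$ if some function in $W_i$ depends on $y_l$.

\begin{lem}\label{lem:rich}
Let $a,b\in\mathcal D$.
\begin{enumerate}
\item[(i)] If $i\in M$, then $a(y_i)\in W_i$.
\item[(ii)] If $l\to i$, then $a(y_i)b(y_l)\in W_i$.
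\item[(iii)] If some function in $N$ depends on $y_l$, then $b(y_l)\in N$.
\end{enumerate}
\end{lem}

\begin{proof}
Conjugating by a rescaling $\gamma$ of one coordinate $j\neq i$ replaces $f\in W_i$ by $f\circ\gamma$. Let $\gamma$ tend to a constant, locally uniformly on $(0,1)$. Lemma \ref{lem:gen}(ii) then shows that we remain in $W_i$ if we fix $y_j$ at any interior value. The same holds in $N$, for any coordinate. By conjugating with a rescaling, it is also enough to prove each claim for $a$ and $b$ supported in some small intervals.

For (i), fix the other coordinates to obtain $f(y_i)\in W_i$ that has no zero on some interval, and multiply by $a/f$ using Lemma \ref{lem:split}. For (iii), obtain $f(y_l)\in N$ with $f'\neq0$ on some interval, and take the commutator with $(b/f')\partial_l$.

For (ii), obtain $f(y_i,y_l)\in W_i$ with $\partial_lf\neq0$ on some rectangle. A commutator and a multiplication give $c(y_i)\tilde c(y_l)\partial_lf\in W_i$ for all $c,\tilde c\in\mathcal D$. Any smooth $u(y_i,y_l)$ with compact support in the open square is a $C^1$ limit of sums of such products $c\tilde c$. So $u\,\partial_lf\in W_i$ by Lemma \ref{lem:gen}(ii), and we take $u=ab/\partial_lf$.
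\end{proof}

\subsection{Ordering the Coordinates}

If $(\xi,\rho)\in\hh$ and $\dv\xi+\rho=0$, then its exponentials fix the uniform density, so $\xi=0$ by (\ref{eqn:free}). Take a non-zero $a\in\mathcal D$. Lemma \ref{lem:rich} has three consequences.
\begin{itemize}
\item No function in $N$ depends on $y_i$ for $i\in M$. Otherwise $\hh$ would contain $(a(y_i)\partial_i,-a'(y_i))$.
\item We cannot have both $l\to i$ and $i\to l$. Otherwise $\hh$ would contain the divergence-free field $a(y_i)a'(y_l)\partial_i-a'(y_i)a(y_l)\partial_l$.
\item If $j\to l\to i$, then $j\to i$. Indeed, $j\neq i$ by the previous point, and the commutator of $a(y_j)a(y_l)\partial_l$ with $a(y_l)a(y_i)\partial_i$ is $a(y_j)a(y_l)a'(y_l)a(y_i)\partial_i$.
\end{itemize}
So $\to$ is a strict partial order, in which the coordinates outside $M$ are minimal. We renumber the coordinates so that those outside $M$ come first and $l\to i$ implies $l<i$. Let $\pi$ list $M$ in increasing order. For every $(\xi,\rho)\in\hh$ we have shown that
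\begin{equation}
\xi_i=0\text{ for }i\notin M,\qquad \xi_i\text{ depends only on }y_1,\ldots,y_i,\qquad \rho\text{ depends only on }v. \label{eqn:tri}
\end{equation}

\subsection{Recovering the Group}

Write an arbitrary $L\in H$ as $rP_T$, and let $B=(DT)^{-1}$. Take $\eta=a(y_l)\partial_l$ with $a\in\mathcal D$. By B4 the curve $L(e^{t\eta}L^{-1}e^{-t\eta})$ lies in $H$, so Lemma \ref{lem:gen}(i) gives
\begin{equation}
L\eta L^{-1}-\eta=(\zeta-\eta,\ -\zeta\cdot\nabla\log r)\in\hh,\qquad\text{where }\zeta_i=B_{il}\,a(T_l). \label{eqn:conj}
\end{equation}
We apply the three parts of (\ref{eqn:tri}) in turn, at interior points of the cube.

First, for $i\notin M$ and $l=i$ we have $B_{ii}\,a(T_i)=a(y_i)$ for every $a$. Hence $T_i=y_i$, and $T$ fixes $v$.

Second, $B_{il}\,a(T_l)$ depends only on $y_1,\ldots,y_i$. Suppose that $B_{il}(y)\neq0$. Take two functions $a$ that equal $1$ and the identity near $T_l(y)$, and divide. This shows that $\partial_jT_l=0$ near $y$ for all $j>i$. Since $\det B\neq0$, there is a permutation $\tau$ with $B_{i\tau(i)}(y)\neq0$ for every $i$, and then the matrix $(\partial_jT_{\tau(i)})_{ij}$ is lower triangular near $y$.

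At most one permutation of the rows makes an invertible matrix lower triangular. So $\tau$ is locally constant, and therefore constant; the signs of the diagonal entries are constant too. It follows that $T=S\circ T^0$, where $S$ is one of the finitely many symmetries of the cube and $T^0$ is triangular and increasing. The elements of $H$ for which $T$ is $\pi$-triangular thus form a subgroup $H^0$ of finite index.

Third, let $l\in M$ and $\tilde r=\log r\circ T^{-1}$. Then $\zeta\cdot\nabla\log r=\{a(y_l)\partial_l\tilde r\}\circ T$. By (\ref{eqn:tri}) and (\ref{eqn:conj}), and because $T$ fixes $v$, the function $a(y_l)\partial_l\tilde r$ depends only on $v$. It vanishes for $y_l$ near zero, so it vanishes everywhere. Hence $r$ depends only on $v$, and $H^0=H\cap H_\pi$.

Since $H$ is transitive, $H^0$ has finitely many orbits on $\PP$. The group $H_\pi$ is simply transitive up to scalars, so $H^0$ has finite index in $H_\pi$ as well. Any $rP_T\in H_\pi$ is joined to the identity within $H_\pi$ by the path
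\[
L_t=r^tP_{(1-t)\id+tT},\qquad 0\leq t\leq1 .
\]
The cosets of $H^0$ partition $[0,1]$ into finitely many sets, and these are closed by B5. Only one of them can be non-empty, so $rP_T\in H^0$. Thus $H_\pi\subseteq H$, and by Lemma \ref{lem:nest} $\phi$ is equivalent to $\phi_\pi$. The list $\pi$ is unique by Proposition \ref{prop:verify}. \qed

\end{document}
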